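# A Complete Class Theorem for Nonlinear Extended State Observers and Active Disturbance Rejection Control under a Doubling Noise Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines, up to constant factors, the worst-case steady-state accuracy with which a matched disturbance in a chain of integrators can be estimated and rejected when the noise amplitude and the disturbance rate are both unknown. Consider any estimator, of any dimension or memory, whose error is finite for some positive disturbance rate. Assume that its noise gain is positive, finite, and grows at most by a fixed factor when the noise doubles. We prove that a single extended state observer with memoryless nonlinear gains matches this estimator, up to a constant factor, at all positive noise levels and all disturbance rates simultaneously. Under the corresponding assumptions, active disturbance rejection control matches every output feedback controller in both tracking error and rejection error. For second-order observers with monotone gains, the factor must grow with the doubling constant. The results rest on a global stability theorem for multivariable differentiators of every order, whose coefficients do not depend on the nonlinearity. For a rigid body in a bounded flight envelope, we obtain a globally convergent observer from pose measurements on SE(3). It matches every pose-based estimator with a doubling noise gain, up to a constant factor and an additive term proportional to the noise.

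## I. Introduction

A rotorcraft in turbulent air has to infer the forces and torques acting on it from noisy measurements of its own motion. Active disturbance rejection control (ADRC) does this with an extended state observer (ESO), and subtracts the estimate from the control input [3], [4]. An ESO is a chain of integrators driven by memoryless functions of the output error. The designer chooses the shape of these functions.

Wang et al. [1], [2] propose a Hölder-continuous shape for rotorcraft on SE(3). They analyze its robustness to noise and to varying disturbances, and compare it in simulation with a linear ESO and a fixed-time observer. They also present ADRC as an inexpensive alternative to predictive and learning-based control. These comparisons raise two questions. Is one gain shape better than another? How much accuracy is lost by using an ESO instead of an arbitrarily elaborate algorithm?

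Let $\varepsilon$ bound the noise, let $L$ bound the disturbance rate, and let $n$ be the order of the ESO. If both bounds are known, a tuned linear observer attains the optimal error order $\varepsilon^{1/n}L^{1-1/n}$ [5]. If only $L$ is known, Levant's differentiator attains it for all $\varepsilon$ [6]. For known $L$, Seeber and Haimovich [7] construct exact differentiators of every order with the best possible error bounds. If neither bound is known, designs have to be compared through their whole error function $E(\varepsilon,L)$. This is the problem treated here.

Its solution needs a large supply of stable observers. Stability results of arbitrary order cover homogeneous gains [6], [8], [9] and gains that are homogeneous in the bi-limit [10], [11]. More general shapes have been treated for $n=2$ [12], [13].

The *noise gain* of an estimator is $E(\varepsilon,0)$. A function $A$ is *doubling* if $A(2\varepsilon)\le 2^NA(\varepsilon)$ for some $N\ge1$ and all $\varepsilon>0$. Every finite sum of nonnegative powers with positive coefficients is doubling. The contributions are as follows.

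- For each $n$, one list of coefficients makes the ESO globally stable for every gain shape generated by a nondecreasing function of bounded logarithmic slope. No homogeneity is required (Theorem 1).
- These observers form a complete class. Suppose an estimator has a positive, finite, doubling noise gain and finite error for some $L>0$. Then one ESO has error at most $C_nN^{1/n}E(\varepsilon,L)$ for all $\varepsilon>0$ and $L\ge0$ (Theorem 2). The analogous result holds in closed loop, with a constant depending on $n$ and $N$ (Theorem 4).
- The estimation result extends to a rigid body in a bounded flight envelope with pose measurements, at the cost of an additive term $O(\varepsilon)$ (Theorem 3).
- No member of the class can be uniformly improved, apart from constant factors in the error and in the disturbance size (Corollary 2). For $n=2$ and monotone gains, the factor $N^{1/2}$ is necessary up to $\sqrt{\log N}$ (Theorem 5).

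Several tools come from earlier work. Lower bounds from indistinguishable signals are standard in differentiation [7], and their use across two signal classes is familiar in adaptive statistical estimation [14], [15]. The auxiliary function in Section III is part of the Fenchel–Young gap used in [8]–[10]. The nested feedback in Section VI is modeled on homogeneous controllers [6], [10]. The rigid body observer uses high-gain domination of Lipschitz terms [16] and estimation in the ambient matrix space [17].

Section II contains preliminaries, and Section III presents the differentiator. Section IV formulates the problem and gives the lower bounds. Sections V and VI treat the ESO and ADRC. Section VII compares gain shapes, and Section VIII concludes.

## II. Preliminaries

Fix $n\ge2$. Vectors lie in $\mathbb R^q$ with the Euclidean norm, and no constant depends on $q$. Solutions are locally absolutely continuous. They need not be unique, and our upper bounds hold for all of them.

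A function $F:(0,\infty)\to(0,\infty)$ has *slopes in* $[a,a']$ if
$$\theta^aF(r)\le F(\theta r)\le\theta^{a'}F(r)\qquad(\theta\ge1,\ r>0).$$
Such a function is continuous. If $a>0$, it is an increasing bijection, and we put $F(0)=0$.

**Definition 1.** A *profile of degree* $N\ge1$ is a function $g$ with slopes in $[0,N]$. For $0\le i\le n$, define
$$\omega(r)=\Big(\frac{g(r)}r\Big)^{1/n},\qquad \phi_i(r)=r\,\omega(r)^i,\qquad \Phi_i(x)=\omega(|x|)^i\,x .$$
Write $\alpha=\phi_{n-1}$. Set $\Phi_i(0)=0$ for $i<n$. The value $\Phi_n(0)$ may be any vector of norm at most $g(0+)$, in the sense of differential inclusions.

Thus $\omega(r)$ is the observer bandwidth at output error $r$. We have $\phi_n=g$, and $\phi_i$ has slopes in $[1-i/n,N]$.

The profile $g(r)=r$ gives a linear ESO, and a constant profile gives Levant's gain shape. For $n=2$, the profile $r\,(k_3+r^{-2(p-1)/(3p-2)})^2$ gives the first gain function of [1] exactly, and the second within a factor of two.

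Define also
$$a_i=\phi_i\circ\phi_1^{-1},\qquad \psi_i=\phi_i\circ\phi_{i-1}^{-1},\qquad \Psi_i(x)=\psi_i(|x|)\frac{x}{|x|},$$
with $\Psi_i(0)=0$ for $i<n$. Then $\Psi_i(\Phi_{i-1}(x))=\Phi_i(x)$ for $x\ne0$.

**Lemma 1 (Uniformity in the profile).** The function $a_0$ has slopes in $[1/N,2]$. For $1\le i<n$, the function $a_i$ has slopes in $[1/n,n]$, and $a_n$ has slopes in $[0,n]$. Among profiles with $g(1)=1$, the following hold.

1. The maps $\Psi_2,\dots,\Psi_{n-1}$ are uniformly bounded and equicontinuous on bounded sets, uniformly in $N$.
2. The same holds for $\Psi_n$ on bounded sets separated from zero.
3. For fixed $N$, the maps $\Psi_1=\Phi_1$ are uniformly bounded and equicontinuous on bounded sets.

*Proof.* The inverse $a_0=\phi_1^{-1}$ has slopes in $[1/N,n/(n-1)]$. Since $a_i(s)=s^ia_0(s)^{1-i}$, the slopes of $a_i$ lie in $[(n-i)/(n-1),i]$ for $i\ge1$. Hence $\psi_i=a_i\circ a_{i-1}^{-1}$ has slopes in $[n^{-2},n^2]$ for $2\le i<n$, and in $[0,n^2]$ for $i=n$.

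Functions with $F(1)=1$ and slopes in a fixed interval $[a,a']$ are uniformly Lipschitz on compact subsets of $(0,\infty)$. They also satisfy $F(r)\le r^a$ for $r\le1$. The assertions follow from these facts and from $\big|x/|x|-x'/|x'|\big|\le2|x-x'|/|x|$. ∎

**Lemma 2 (Cascade).** Put $\beta=1/(8n)$ and let $l\le n$. Let $\sigma_0,\dots,\sigma_l$ be nonnegative functions on $[0,t_1]$, with $\sigma_i(0)\le1$ and $\sigma_l\equiv0$. Suppose that, whenever $i<l$, $\sigma\in[1/4,3/2]$, and $\sigma_{i+1}\le\sigma$ on $[t',t_1]$,
$$\sigma_i\le\max\{\sigma_i(t'),\sigma\}+2\beta\ \text{ on }[t',t_1],\qquad \sigma_i\le\sigma+2\beta\ \text{ on }[t'+T_0,t_1]. \tag{1}$$
Then $\max_i\sigma_i\le5/4$ on $[0,t_1]$, and $\max_i\sigma_i\le1/2$ on $[nT_0,t_1]$.

*Proof.* Induction on $j$ gives $\sigma_{l-j}\le1+2j\beta$ on $[0,t_1]$ and $\sigma_{l-j}\le\frac14+2j\beta$ on $[jT_0,t_1]$. ∎

## III. Differentiator with an Arbitrary Gain Profile

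The error dynamics of all observers in Sections V and VI have the form
$$\dot e_i=e_{i+1}-k_i\Phi_i(e_1+\eta)+\delta_i,\qquad 1\le i\le n,\qquad e_{n+1}=0, \tag{2}$$
where $\eta$ is measurement noise and the $\delta_i$ are perturbations.

**Theorem 1.** There are $\vartheta,c\in(0,1)$ and $T>0$, depending only on $n$, with the following property. Put $k_i=\vartheta^{i(i+1)}$ for $0\le i\le n$, and let $g$ be any profile of any degree $N$. Suppose that, for some $r>0$,
$$|\eta|\le\frac{cr}N,\qquad |\delta_i|\le c\,\phi_i(r)+\ell\sum_{j\le i}|e_j|, \tag{3}$$
where either $\ell=0$ or $\inf\omega\ge\max\{1,\ell/c\}$. Then every solution of (2) is bounded, and after a finite time
$$|e_i|\le\phi_{i-1}(r),\qquad 1\le i\le n. \tag{4}$$

If (3) holds for every $r>0$, the origin is globally asymptotically stable. In that case, a solution with $|e_i(0)|\le k_{i-1}\phi_{i-1}(r_0)$ for all $i$ vanishes for
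$$t\ge2T\int_0^{r_0}\frac{d\rho}{\phi_1(\rho)}, \tag{5}$$
provided the integral is finite.

*Proof.* Put
$$\lambda_i=\vartheta^{2i},\qquad w_i=e_{i+1}/k_i,\qquad u_i=\Phi_i(w_0+\eta),\qquad p_i=\delta_i/k_i .$$
Then
$$\dot w_{i-1}=\lambda_i(w_i-u_i+p_i),\qquad 1\le i\le n,\qquad w_n=0. \tag{6}$$
Define the levels $\sigma_i=a_i^{-1}(|w_i|)$ for $i<n$, and put $\sigma_n=0$ and $S=\max_i\sigma_i$.

*Claim.* If $\rho\ge r$, $s=\phi_1(\rho)$ and $S(t_0)\le s$, then $S\le2s$ for $t\ge t_0$, and $S\le s/2$ for $t\ge t_0+T/\omega(\rho)$.

Take $c=\vartheta k_n/(1+n2^n)$. While $S\le2s$, Lemma 1 gives $|e_j|\le2^n\phi_{j-1}(\rho)$. Hence $|\delta_i|\le c(1+n2^n)\phi_i(\rho)$, and so $|p_i|\le\vartheta\phi_i(\rho)$.

Replace $g$ by $g(\rho\,\cdot)/g(\rho)$ and time by $\omega(\rho)(t-t_0)$. Divide $w_i,u_i,p_i$ by $\phi_i(\rho)$, and $\eta$ by $\rho$. This preserves (6) and the degree. We may therefore assume
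$$\rho=s=g(1)=1,\qquad t_0=0,\qquad |\eta|\le\vartheta/N,\qquad |p_i|\le\vartheta .$$

Work on any interval $[0,t_1]$ on which $S\le2$. The symbols $O(\cdot)$ and $o(1)$ refer to $\vartheta\to0$. They are uniform in the profile, its degree, the solution, and the interval. We write $\langle\cdot\rangle_I$ for the time average over $I$.

*Step 1: bounds and noise.* We have $|w_0|\le a_0(2)$ and $a_0(2)\in[1,4]$. Hence $|w_0+\eta|\le(1+1/N)a_0(2)$, and
$$|u_i|\le(1+1/N)^Na_i(2)\le3\cdot2^n .$$
Thus $w_i,u_i=O(1)$ and $\dot w_{i-1}=O(\lambda_i)$. Moreover,
$$u_1=\Phi_1(w_0)+o(1). \tag{7}$$
Indeed, if $|w_0|\le\sqrt\vartheta$, both vectors have norm at most $(2\sqrt\vartheta)^{1/2}$. Otherwise $|\eta|/|w_0|\le\sqrt\vartheta/N$. Since $\omega$ has slopes in $[-N,N]$, this gives $\omega(|w_0+\eta|)/\omega(|w_0|)=1+O(\sqrt\vartheta)$. Now (7) follows from $|\Phi_1(w_0)|\le2$.

*Step 2: averaging.* Put $\tau_i=\vartheta^{-2i-1}$ and $\Delta_i=w_i-u_i$. We show by induction that, for $1\le i<n$ and every interval $I\subset[0,t_1]$ of length at least $\tau_i$,
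$$\langle|\Delta_i|\rangle_I=o(1). \tag{8}$$

Let $\Delta_i'=u_i-\Psi_i(w_{i-1})$. Then $\langle|\Delta_i'|\rangle_I=o(1)$. For $i=1$, this follows from (7). For $i\ge2$, we have $\Delta_i'=\Psi_i(u_{i-1})-\Psi_i(w_{i-1})$, and it follows from the induction hypothesis, Markov's inequality, and Lemma 1.

The function
$$G_i=\int_0^{|w_{i-1}|}\psi_i(\xi)\,d\xi-w_{i-1}^{\mathsf T}w_i$$
is $O(1)$. By (6),
$$\dot G_i=-\lambda_i(\Delta_i+\Delta_i')^{\mathsf T}(\Delta_i+p_i)-w_{i-1}^{\mathsf T}\dot w_i .$$
Integration over $I$ gives
$$\langle|\Delta_i|^2\rangle_I=O\Big(\langle|\Delta_i'|\rangle_I+\vartheta+\frac{\lambda_{i+1}}{\lambda_i}+\frac1{\lambda_i\tau_i}\Big)=o(1).$$
This proves (8).

*Step 3: verification of* (1). Suppose $\sigma_{i+1}\le\sigma$ on $[t',t_1]$, where $\sigma\in[1/4,3/2]$.

For $i=0$, note that $\sigma_0=|\Phi_1(w_0)|$ and $\sigma_1=|w_1|$. By (7), whenever $\sigma_0\ge\sigma+\beta$,
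$$\frac d{dt}|w_0|\le\lambda_1(\sigma-\sigma_0+o(1))\le-\lambda_1\beta/2 .$$
Since $|w_0|\le4$, condition (1) holds for $T_0\ge8/(\lambda_1\beta)$.

Let $1\le i<n$. On a window $I=[t,t+\tau_i]\subset[t',t_1]$, the vector $w_i$ changes by $O(\lambda_{i+1}\tau_i)=O(\vartheta)$. Suppose $\sigma_i(t)\ge\sigma+\beta$, so that $|w_i(t)|\ge4^{-n}$.

By (8), $u_i$ is within $o(1)$ of $w_i(t)$ outside a fraction $o(1)$ of $I$. At those times $u_i\ne0$, so $u_{i+1}=\Psi_{i+1}(u_i)$. Lemma 1 and Step 1 give
$$\langle u_{i+1}\rangle_I=\Psi_{i+1}(w_i(t))+o(1).$$
The leading vector points along $w_i(t)$ and has norm $a_{i+1}(\sigma_i(t))=O(1)$. Integrating (6), we obtain for small $\vartheta$
$$|w_i(t+\tau_i)|\le|w_i(t)|-\vartheta\Big(a_{i+1}(\sigma+\beta)-\sup_I|w_{i+1}|-o(1)\Big)\le|w_i(t)|-c_1\vartheta ,$$
where $c_1>0$ depends only on $n$. For $i<n-1$, the last step uses $|w_{i+1}|\le a_{i+1}(\sigma)$ and the lower slope $1/n$. For $i=n-1$, it uses $w_n=0$ and $a_n(1/4)\ge4^{-n}$.

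Consequently, at the times $t'+j\tau_i$,
$$|w_i|\le\max\{|w_i(t')|-jc_1\vartheta,\ a_i(\sigma+\beta)+O(\vartheta)\}.$$
Between these times, $|w_i|$ changes by $O(\vartheta)$. The functions $a_i^{-1}$ are equicontinuous on bounded sets. Hence (1) holds for a sufficiently small $\vartheta$ and a corresponding $T_0$, both depending only on $n$.

*Step 4: conclusion.* By Lemma 2, $S\le5/4$ for as long as $S\le2$. By continuity, $S$ never reaches $2$. The Claim follows with $T=nT_0$.

Choose $s_0=2^{j_0}\phi_1(r)\ge S(0)$, with $j_0\ge0$ an integer. Applying the Claim successively with $s_j=2^{-j}s_0$ gives boundedness and (4).

If (3) holds for all $r$, the Claim applies at every scale and gives global asymptotic stability. Take $s_0=\phi_1(r_0)$ and $r_j=\phi_1^{-1}(s_j)$. The total time needed for all the halvings is at most
$$T\sum_{j\ge0}\frac{r_j}{s_j}=T\sum_{k\ge0}(r_k-r_{k+1})\sum_{j\le k}\frac1{s_j}\le2T\sum_{k\ge0}\frac{r_k-r_{k+1}}{s_k}\le2T\int_0^{r_0}\frac{d\rho}{\phi_1(\rho)} .$$
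This proves (5). ∎

## IV. Problem Formulation

### A. Integrator chain and performance measures

Consider the standard ADRC plant
$$x^{(n-1)}=u+d,\qquad y=x+\eta , \tag{9}$$
where $x\in\mathbb R^q$ is the tracking error. A point mass with position measurement has $n=3$. With velocity measurement it has $n=2$.

A *modulus* is a continuous, concave, nondecreasing function $\mu$ on $[0,\infty)$ with $\mu(0)=0$. A *scenario of class* $(\varepsilon,\mu)$ consists of an initial state, a measurable noise with $|\eta|\le\varepsilon$, and a disturbance with
$$|d(t)-d(t')|\le\mu(|t-t'|).$$
We write $L$ for the modulus $t\mapsto Lt$. Other moduli describe rougher disturbances, such as Hölder-continuous models of turbulence.

An *estimator* assigns to each record $(y,u)$ one or more signals $\hat d$. Its error function is
$$E(\varepsilon,\mu)=\sup\ \limsup_{t\to\infty}|d-\hat d| .$$
The supremum is over scenarios of class $(\varepsilon,\mu)$, inputs, and estimator outputs.

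A *controller* is a set of pairs $(y,u)$, with $u$ locally integrable. We require that each scenario has at least one solution of (9) on $[0,\infty)$ whose pair $(y,u)$ lies in this set. The tracking error and the rejection error of the controller are
$$X(\varepsilon,\mu)=\sup\ \limsup_{t\to\infty}|x|,\qquad U(\varepsilon,\mu)=\sup\ \limsup_{t\to\infty}|u+d| .$$
Here the suprema are over scenarios and closed-loop solutions, and null sets of times are ignored.

These definitions allow adaptive, hybrid, predictive, and infinite-dimensional designs. The same design is used for all $(\varepsilon,\mu)$.

### B. Lower bounds

**Lemma 3.** Let $\rho,\nu>0$ and $H=\rho\nu^{n-1}$, and suppose $2H\le\mu(1/\nu)$. Every estimator satisfies
$$E(\rho,0)+E(0,\mu)\ge H .$$
Every controller satisfies $X(\varepsilon,0)\ge\varepsilon$ and
$$U(\rho,0)+U(0,\mu)\ge H,\qquad X(0,\mu)\ge\rho-\Big(\frac\pi{2\nu}\Big)^{n-1}U(\rho,0).$$

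*Proof.* Let $\mathbf e$ be a unit vector and $x_*(t)=\rho\sin(\nu t)\,\mathbf e$. Over a time $h$, the signal $x_*^{(n-1)}$ changes by at most $H\min\{2,\nu h\}$. By concavity and monotonicity, this is at most $\mu(h)$.

Take a solution $x$ with $d=0$ and $\eta=x_*$. Then $x+x_*$ is a solution with $d=x_*^{(n-1)}$ and $\eta=0$, and it has the same record $(y,u)$. The triangle inequality gives the two bounds involving $H$.

Next, take the difference of order $n-1$ with step $\pi/\nu$. It maps $x_*$ to $(-2)^{n-1}x_*$. Applied to $x$, it is asymptotically bounded by $(\pi/\nu)^{n-1}U(\rho,0)$. Applied to $x+x_*$, it is asymptotically bounded by $2^{n-1}X(0,\mu)$. This gives the bound on $X(0,\mu)$.

Finally, a solution $x$ with $d=\eta=0$ has the same record as the two solutions $x\pm\varepsilon\mathbf e$ with noises $\mp\varepsilon\mathbf e$. Hence $X(\varepsilon,0)\ge\varepsilon$. ∎

Taking $\rho=\varepsilon$ and $\nu=(L/2\varepsilon)^{1/n}$ yields
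$$E(\varepsilon,0)+E(0,L)\ge\varepsilon^{1/n}(L/2)^{1-1/n}. \tag{10}$$
The same inequality holds for $U$.

### C. Rigid body on SE(3)

We use the model of [1], with gravitational acceleration $g_0$:
$$m\ddot b=mg_0\mathbf e_3-fR\mathbf e_3+\varphi_D,\qquad \dot R=R\Omega^\times,\qquad J\dot\Omega=J\Omega\times\Omega+\tau+\tau_D . \tag{11}$$
Put $d^t=\varphi_D/m$ and $d^a=J^{-1}\tau_D$. The *flight envelope* is
$$|\Omega|,\ |f|,\ |\tau|,\ |d^t|,\ |d^a|\le B_0,$$
where $B_0>0$ is known.

Matrices carry the Euclidean norm $|Z|^2=\frac12\operatorname{tr}(Z^{\mathsf T}Z)$. An estimator receives $f$, $\tau$, and a measured pose $(y_b,Y)\in\mathrm{SE}(3)$ with $|y_b-b|\le\varepsilon$ and $|Y-R|\le\varepsilon$. For either disturbance, $E(\varepsilon,L)$ denotes the worst asymptotic estimation error over flights in the envelope on which that disturbance is $L$-Lipschitz.

## V. Extended State Observers Form a Complete Class

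### A. ESO for the integrator chain

Fix $K=2^{n+6}$ and $M=K/c$. Given a profile, say that $r>0$ *covers* $(\varepsilon,\mu)$ if
$$\varepsilon\le r,\qquad \mu(1/\omega(r))\le K\alpha(r). \tag{12}$$
For the modulus $L$, the second condition reads $L\le Kg(r)$.

**Proposition 1 (ESO design).** Let $g$ be a profile of degree $N$. Mark with a tilde the functions generated by $\tilde g(r)=Mg(r/(MN))$. Consider the observer
$$\begin{aligned}
\dot z_i&=z_{i+1}+k_i\tilde\Phi_i(y-z_1),\qquad 1\le i\le n-2,\\
\dot z_{n-1}&=z_n+u+k_{n-1}\tilde\Phi_{n-1}(y-z_1),\\
\dot z_n&=k_n\tilde\Phi_n(y-z_1),\qquad \hat d=z_n .
\end{aligned} \tag{13}$$
Denote its error function, taken over all initial states, by $E_g$. If $r$ covers $(\varepsilon,\mu)$, then
$$E_g(\varepsilon,\mu)\le2MN^{1/n}\alpha(r).$$

*Proof.* With $\tilde r=MNr$, we have
$$\tilde\omega(\tilde r)=N^{-1/n}\omega(r),\qquad \tilde\phi_i(\tilde r)=MN^{1-i/n}\phi_i(r).$$
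Put $h=1/\tilde\omega(\tilde r)$ and $d_h(t)=h^{-1}\int_t^{t+h}d$. Concavity and (12) give
$$|d-d_h|\le\mu(h)\le c\tilde\phi_{n-1}(\tilde r),\qquad |\dot d_h|\le\mu(h)/h\le c\tilde\phi_n(\tilde r).$$
Also $\varepsilon\le c\tilde r/N$.

Define $e_i=x^{(i-1)}-z_i$ for $i<n$, and $e_n=d_h-z_n$. These errors satisfy (2) for the profile $\tilde g$, with $\delta_{n-1}=d-d_h$, $\delta_n=\dot d_h$, and all other $\delta_i=0$. By Theorem 1, eventually $|d-z_n|\le(1+c)\tilde\phi_{n-1}(\tilde r)$. ∎

The next lemma builds a profile from the noise gain of a competing design. Whenever this profile fails to cover a disturbance class, the lemma supplies a test signal for Lemma 3.

**Lemma 4 (Choice of profile).** Let $A:(0,\infty)\to(0,\infty)$ be nondecreasing, with $A(2\rho)\le2^NA(\rho)$ and $N\ge1$. Let $\mathcal D\subset(0,\infty)$ be a nonempty interval with left endpoint zero. Define
$$\alpha(r)=\inf_{\rho\in\mathcal D}A(\rho)\max\{(r/\rho)^{1/n},(r/\rho)^N\},\qquad g(r)=\Big(\frac{\alpha(r)^n}r\Big)^{1/(n-1)}, \tag{14}$$
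and assume $\alpha(1)>0$. Then $g$ is a profile of degree $2N$ with $\phi_{n-1}=\alpha$, and $\alpha\le A$ on $\mathcal D$.

Suppose further that $\mu$ is linear, or that $A(\rho)/\rho^{1/n}$ is nondecreasing. If $\mu(1/\omega(r))>K\alpha(r)$, then there are $\rho\ge r/2$ and $\nu>0$ for which $H=\rho\nu^{n-1}$ satisfies
$$2H\le\mu(1/\nu),\qquad \max\{2^nA(\rho),2\alpha(r)\}\le H\le2^{n+1}\max\{\alpha(r),\sup\nolimits_{\mathcal D}A\}. \tag{15}$$

*Proof.* Each function of $r$ under the infimum has slopes in $[1/n,N]$, and hence so does $\alpha$. Thus $g$ has slopes in $[0,(nN-1)/(n-1)]\subset[0,2N]$. The identity $\phi_{n-1}=\alpha$ follows by substitution, and the choice $\rho=r$ gives $\alpha\le A$ on $\mathcal D$.

Choose $\rho'\in\mathcal D$ whose term in (14) is at most $2\alpha(r)$. If $A(\rho)/\rho^{1/n}$ is nondecreasing, we may take $\rho'\le r$, since replacing a larger $\rho'$ by $r$ does not increase the term. Put
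$$\theta=\max\{1,(\rho'/r)^{1/n}\},\qquad \rho=\theta^nr/2,\qquad H=2^{n+1}\theta\alpha(r).$$

If $\rho'\ge r$, then $A(\rho)\le A(\rho')\le2\theta\alpha(r)$, and $\theta\alpha(r)\le A(\rho')$. If $\rho'<r$, then $\theta=1$. Applying the doubling inequality $\lfloor\log_2(r/\rho')\rfloor$ times gives
$$A(r/2)\le(r/\rho')^NA(\rho')\le2\alpha(r).$$
In both cases, the two-sided bound on $H$ in (15) follows.

The frequency determined by $H$ and $\rho$ is
$$\nu=2^{(n+2)/(n-1)}\,\omega(r)/\theta\le16\,\omega(r)/\theta .$$
Either $\theta=1$ or $\mu$ is linear. Therefore
$$\mu(1/\nu)\ge\frac\theta{16}\,\mu(1/\omega(r))>\frac{\theta K\alpha(r)}{16}=2H .\qquad∎$$

**Theorem 2 (Completeness of the ESO).** Consider an estimator for (9) with $E(0,L_0)<\infty$ for some $L_0>0$. Suppose $E(\varepsilon,0)\le A(\varepsilon)$, where $A:(0,\infty)\to(0,\infty)$ is nondecreasing and $A(2\varepsilon)\le2^NA(\varepsilon)$ with $N\ge1$. Let $g$ be given by (14) with $\mathcal D=(0,\infty)$. Then
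$$E_g(\varepsilon,L)\le C_nN^{1/n}\max\{A(\varepsilon),E(0,L)\}\qquad(\varepsilon>0,\ L\ge0), \tag{16}$$
where $C_n$ depends only on $n$. In particular, if the noise gain $E(\cdot,0)$ itself satisfies the conditions on $A$, this choice of $A$ gives
$$E_g(\varepsilon,L)\le C_nN^{1/n}E(\varepsilon,L)\qquad(\varepsilon>0,\ L\ge0).$$
If $A(\varepsilon)/\varepsilon^{1/n}$ is nondecreasing, the same observer satisfies these bounds with every modulus $\mu$ in place of $L$.

*Proof.* For $\rho\le1$, doubling gives $A(\rho)\rho^{-N}\ge A(1/2)$. Inequality (10) with $L=L_0$ gives $\inf_{\rho\ge1}A(\rho)\rho^{-1/n}>0$. Hence $\alpha(1)>0$, and Lemma 4 applies.

Let $\mu$ be one of the moduli in the statement, and put $\bar E=\max\{A(\varepsilon),E(0,\mu)\}>0$. We may assume $\bar E<\infty$. Choose $r$ with $\alpha(r)=2\bar E$. Since $\alpha(\varepsilon)\le A(\varepsilon)$, we have $r\ge\varepsilon$.

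If $r$ did not cover $(\varepsilon,\mu)$, Lemmas 3 and 4 would give
$$E(0,\mu)\ge H-A(\rho)\ge H/2\ge\alpha(r)=2\bar E,$$
which is a contradiction. Proposition 1, with degree $2N$, now gives $E_g(\varepsilon,\mu)\le4M(2N)^{1/n}\bar E$. ∎

The profile is built from $A$ and $N$ alone. Thus one ESO matches all estimators that meet the same noise specification.

**Corollary 1 (Attainable gain pairs).** Let $A$ be positive, finite, nondecreasing and doubling, and let $B:[0,\infty)\to[0,\infty]$ be finite at some $L_0>0$. The following are equivalent, where each inequality is required for all $\varepsilon>0$ and $L\ge0$.

1. Some estimator satisfies $E(\varepsilon,L)\le C(A(\varepsilon)+B(L))$ for some $C$.
2. $A(\varepsilon)+B(L)\ge c'\varepsilon^{1/n}L^{1-1/n}$ for some $c'>0$.
3. Some observer (13) satisfies the bound in item 1.

*Proof.* Item 3 implies item 1, and item 1 implies item 2 by (10). Assume item 2, and multiply $A$ and $B$ by a constant so that $c'=1$. Then $A(\rho)+B(L)\ge H$ whenever $H=\rho\nu^{n-1}$ and $2H\le L/\nu$. This is the only consequence of Lemma 3 used in proving (16). Hence (16) holds with $B(L)$ in place of $E(0,L)$. ∎

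### B. ESO for translational and rotational motion

Let $n=3$. For a $3\times3$ matrix $Z$, let $\operatorname{vex}Z$ be the vector corresponding to its skew-symmetric part. By (11), the matrices
$$X_1=R,\qquad X_2=R\Omega^\times,\qquad X_3=R(d^a)^\times$$
satisfy
$$\dot X_1=X_2,\qquad \dot X_2=X_3+F_2(X_1,X_2,\tau),\qquad \dot X_3=F_3(X_1,X_2,X_3)+R(\dot d^a)^\times .$$
Here, with $W=\operatorname{vex}(X_1^{\mathsf T}X_2)$,
$$F_2=X_2W^\times+X_1\big(J^{-1}(JW\times W+\tau)\big)^\times,\qquad F_3=X_2X_1^{\mathsf T}X_3 .$$
A bar over an observer state denotes projection onto the ball of radius $\max\{2,B_0\}$ about zero.

**Proposition 2 (Rigid body ESO).** Consider the translational observer
$$\begin{aligned}
\dot z_1&=z_2+k_1\tilde\Phi_1(y_b-z_1),\\
\dot z_2&=z_3+g_0\mathbf e_3-(f/m)Y\mathbf e_3+k_2\tilde\Phi_2(y_b-z_1),\\
\dot z_3&=k_3\tilde\Phi_3(y_b-z_1),\qquad \hat d^t=\bar z_3,
\end{aligned}$$
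and the rotational observer, with states in $\mathbb R^{3\times3}$,
$$\begin{aligned}
\dot Z_1&=Z_2+k_1\tilde\Phi_1(Y-Z_1),\\
\dot Z_2&=Z_3+F_2(\bar Z_1,\bar Z_2,\tau)+k_2\tilde\Phi_2(Y-Z_1),\\
\dot Z_3&=F_3(\bar Z_1,\bar Z_2,\bar Z_3)+k_3\tilde\Phi_3(Y-Z_1),\qquad \hat d^a=\operatorname{vex}(\bar Z_1^{\mathsf T}\bar Z_3).
\end{aligned}$$
There are $\omega_0\ge1$ and $C$, depending only on $N,B_0,m,J$, such that the following holds for every profile of degree $N$ with $\omega\ge\omega_0$. In the flight envelope, and from every initial estimate, both observers satisfy $E_g\le C$. They satisfy $E_g(\varepsilon,L)\le C\alpha(r)$ whenever $r$ covers $(\varepsilon,L)$.

*Proof.* The outputs and the disturbances are bounded, which gives $E_g\le C$.

The projections are nonexpansive and fix the true $X_i$. The maps $F_2,F_3$ are polynomial, and $\tau$ is bounded. So the errors $e_i=X_i-Z_i$ satisfy (2) with $\eta=Y-R$, $\delta_1=0$, and
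$$|\delta_2|\le\ell(|e_1|+|e_2|),\qquad |\delta_3|\le L+\ell(|e_1|+|e_2|+|e_3|),$$
where $\ell$ depends only on $B_0$ and $J$.

Put $\tilde r=MNr$. Then $L\le Kg(r)=c\tilde g(\tilde r)$ and $\varepsilon\le c\tilde r/N$. If $\omega_0\ge N^{1/3}\max\{1,\ell/c\}$, Theorem 1 applies. The output error is at most a constant times $|e_1|+|e_3|$, and this sum is eventually at most $2\tilde\phi_2(\tilde r)=2MN^{1/3}\alpha(r)$.

For translation, $|\delta_2|\le2B_0\varepsilon/m$ and $|\delta_3|\le L$. Condition (3) holds with $\ell=0$ if $\omega_0^2\ge2B_0/m$. Theorem 1 again gives the bound. ∎

**Theorem 3 (Completeness on SE(3)).** Consider an estimator of $d^t$ or $d^a$ in the setting of Section IV-C. Suppose $E(\varepsilon,0)\le A(\varepsilon)$, where $A$ is finite and nondecreasing, and $A(2\varepsilon)\le2^NA(\varepsilon)$ with $N\ge1$. Then some observer of Proposition 2 satisfies
$$E_g(\varepsilon,L)\le C\big(A(\varepsilon)+E(0,L)+\varepsilon\big)\qquad(\varepsilon>0,\ L\ge0),$$
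where $C$ depends only on $N,B_0,m,J$.

*Proof.* Take $\omega_0$ from Proposition 2 for degree $2N$. Put
$$\hat A(\rho)=A(\rho)+\omega_0^2\rho,\qquad \mathcal D=\{\rho>0:\hat A(\rho)\le B_0/16\}.$$
If $\mathcal D$ is empty, take $g(r)=\omega_0^3r$ and use $E_g\le C$. Otherwise, apply Lemma 4 to $\hat A$ and $\mathcal D$. Since $\max\{t^{1/3},t^N\}\ge t$, we have $\alpha(r)\ge\omega_0^2r$. Hence $\alpha(1)>0$ and $\omega\ge\omega_0$.

Let $\bar E=\max\{\hat A(\varepsilon),E(0,L)\}$. If $\bar E>B_0/32$, the bound $E_g\le C$ again suffices. Otherwise $\varepsilon\in\mathcal D$, and the solution of $\alpha(r)=2\bar E$ satisfies $r\ge\varepsilon$. By Proposition 2, it remains to show that $r$ covers $(\varepsilon,L)$.

Suppose it does not. Then (15) gives $\rho$ and $\nu$ with
$$8\hat A(\rho)\le H=\rho\nu^2\le B_0,\qquad 2\rho\nu^3\le L .$$
In particular, $\nu\ge1$ and $\rho\nu\le B_0$.

Take a reference flight with $R=I$, zero inputs, and zero disturbances. For force estimation, add $\rho\sin(\nu t)\mathbf e_1$ to its position. For torque estimation, replace its attitude by $\exp(\rho\sin(\nu t)\,\mathbf e^\times)$, where $\mathbf e$ is a unit principal axis of $J$. The gyroscopic term then vanishes.

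In either case, the modified flight lies in the envelope and has an $L$-Lipschitz disturbance of amplitude $H$. Its exact pose is also a measurement of the reference flight with noise at most $\rho$. As in Lemma 3,
$$E(0,L)\ge H-A(\rho)\ge\alpha(r)=2\bar E,$$
which is a contradiction. ∎

**Remark 1 (Global finite-time estimation).** Take $g(r)=\omega_0^3\max\{r,r^\gamma\}$ with $0<\gamma<1$. The gain functions are locally Hölder continuous, and the integral in (5) is finite. For flights in the envelope with constant disturbances and no noise, both estimates therefore become exact in finite time from every initial estimate. The observer in [1] uses velocity measurements, and its rotational result is almost global. Here the matrix states are not confined to SO(3), so no exceptional set arises.

## VI. ADRC Forms a Complete Class of Controllers

We return to the chain (9). The feedback is generated by the same profile as the observer.

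**Proposition 3 (ADRC design).** Let $g$ be a profile of degree $N$, and put $\kappa_i=\Lambda^{i(i+1)/2}$. Combine (13) with
$$\begin{aligned}
\xi_0&=z_1,\qquad \xi_i=z_{i+1}/\kappa_i+\Psi_i(\xi_{i-1})\quad(1\le i\le n-2),\\
u&=-z_n-\kappa_{n-1}\Psi_{n-1}(\xi_{n-2}).
\end{aligned} \tag{17}$$
There are $\Lambda$ and $C$, depending only on $n$ and $N$, with the following property. If $r$ covers $(\varepsilon,\mu)$, all closed-loop solutions in that class exist for all time, and the tracking and rejection errors of (13), (17) satisfy
$$X_g(\varepsilon,\mu)\le Cr,\qquad U_g(\varepsilon,\mu)\le C\alpha(r).$$

*Proof.* The estimation error equations do not involve $u$. By the proof of Proposition 1, the corrections $j_i=k_i\tilde\Phi_i(e_1+\eta)$ are bounded. Eventually they satisfy
$$|j_i|\le\tilde\phi_i(2\tilde r)\le C_1\phi_i(r), \tag{18}$$
where $C_1\ge1$ depends only on $n$ and $N$.

Put $\zeta_i=z_{i+1}/\kappa_i$ for $0\le i\le n-2$, and $\xi_{n-1}=0$. Then
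$$\dot\zeta_i=\Lambda^{i+1}\big(\xi_{i+1}-\Psi_{i+1}(\xi_i)+j_{i+1}/\kappa_{i+1}\big). \tag{19}$$
Define $\sigma_i=a_i^{-1}(|\xi_i|)$ and $S=\max_i\sigma_i$.

Suppose that $S(t_0)\le s=\phi_1(\rho)$, and that $|j_i|\le\phi_i(\rho)$ for $i<n$ and $t\ge t_0$. We claim that $S\le2s$ from then on, and that eventually $S\le s/2$.

As in Theorem 1, rescale so that $\rho=s=g(1)=1$ and $t_0=0$, and work on an interval $[0,t_1]$ where $S\le2$. Now $O(\cdot)$ and $o(1)$ refer to $\Lambda\to\infty$, uniformly for fixed $n$ and $N$. We have
$$\xi_i,\zeta_i=O(1),\qquad \dot\zeta_i=O(\Lambda^{i+1}),\qquad j_i/\kappa_i=o(1).$$
By Lemma 1, there is $c_2>0$ depending only on $n$ such that
$$a_i(\sigma+\beta)-a_i(\sigma)\ge2c_2\qquad(1\le i<n,\ \ 1/4\le\sigma\le3/2).$$

Fix $i\le n-2$. Consider a window starting at a time $t$, of length at most $2^nc_2^{-1}\Lambda^{-i-1}$, on which $\sigma_{i+1}\le\sigma$. The difference $\xi_i-\zeta_i$ is an equicontinuous function of $\zeta_0,\dots,\zeta_{i-1}$, and is zero for $i=0$. These variables change by $O(1/\Lambda)$ on the window. Hence $\chi=\zeta_i+\xi_i(t)-\zeta_i(t)$ satisfies $\chi=\xi_i+o(1)$ there. By (19),
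$$\dot\chi=\Lambda^{i+1}\big(\xi_{i+1}-\Psi_{i+1}(\chi)+o(1)\big).$$

Thus $|\chi|$ decreases at rate at least $c_2\Lambda^{i+1}$ while $|\chi|\ge a_i(\sigma+\beta)$. Its initial value is at most $2^n$. It follows that
$$\sigma_i\le\max\{\sigma_i(t),\sigma+\beta\}+o(1)$$
throughout the window. At the end of a window of full length, $\sigma_i\le\sigma+\beta+o(1)$. Concatenating windows proves (1) for large $\Lambda$. Lemma 2 and continuity prove the claim.

Applying the claim with a large $\rho$ shows that $z_1,\dots,z_{n-1}$ are bounded. Since the estimation errors are also bounded, solutions exist for all time.

By (18), the claim eventually applies for every $\rho\ge C_1^nr$, because $\phi_i$ has lower slope at least $1/n$ for $i<n$. Successive halvings give $S\le\phi_1(C_1^nr)$ after a finite time. Then
$$|z_1|\le C_1^nr,\qquad |u+z_n|\le\kappa_{n-1}C_1^{nN}\alpha(r).$$
Adding the estimation errors completes the proof. ∎

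**Theorem 4 (Completeness of ADRC).** Consider a controller for (9) with $U(0,L_0)<\infty$ for some $L_0>0$. Suppose $U(\varepsilon,0)\le A(\varepsilon)$, with $A$ and $N$ as in Theorem 2. Let $g$ be given by (14) with $\mathcal D=(0,\infty)$. Then, for all $\varepsilon>0$ and $L\ge0$,
$$X_g(\varepsilon,L)\le C\,X(\varepsilon,L),\qquad U_g(\varepsilon,L)\le C\max\{A(\varepsilon),U(0,L)\},$$
where $C$ depends only on $n$ and $N$. If $A=U(\cdot,0)$, the second bound gives $U_g\le CU$. If $A(\varepsilon)/\varepsilon^{1/n}$ is nondecreasing, both bounds hold for every modulus.

*Proof.* As in Theorem 2, inequality (10) for $U$ gives $\alpha(1)>0$. Let $\mu$ be one of the moduli in the statement. Define $r_1,r_2\in(0,\infty]$ by
$$\alpha(r_1)=2\max\{A(\varepsilon),U(0,\mu)\},\qquad r_2=5X(\varepsilon,\mu),$$
and put $r=\min\{r_1,r_2\}$. If $r=\infty$, there is nothing to prove. Since $\alpha\le A$ and $X(\varepsilon,\mu)\ge\varepsilon$, we have $r\ge\varepsilon$.

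If $r$ did not cover $(\varepsilon,\mu)$, Lemmas 3 and 4 would give both
$$U(0,\mu)\ge\alpha(r)\qquad\text{and}\qquad X(0,\mu)\ge\rho\big(1-(\pi/2)^{n-1}2^{-n}\big)\ge\rho/2\ge r/4 .$$
The first inequality excludes $r=r_1$, and the second excludes $r=r_2$. Hence $r$ covers $(\varepsilon,\mu)$, and Proposition 3 gives both bounds. ∎

## VII. Comparison of Gain Shapes

### A. No profile is uniformly better than another

**Corollary 2.** Let $g$ be a profile of degree $N$. Suppose an estimator for (9) satisfies $E(\varepsilon,L)\le\Gamma E_g(\varepsilon,L)$ for all $\varepsilon>0$ and $L\ge0$. Then there is $C$, depending only on $n,N,\Gamma$, such that
$$E_g(\varepsilon,\mu)\le C\,E(\varepsilon,C\mu)$$
for all $\varepsilon>0$ and every modulus $\mu$.

*Proof.* By Proposition 1, there is $\Gamma_1\ge1$ with $E(r,Kg(r))\le\Gamma_1\alpha(r)$ for all $r$. Put $\theta=(2\Gamma_1)^{-n}$. Inequality (10) with $L=2g(\theta\varepsilon)$ gives
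$$E(\varepsilon,0)\ge(\theta^{-1/n}-\Gamma_1)\,\alpha(\theta\varepsilon)\ge\theta^N\alpha(\varepsilon).$$

Next, suppose $\mu(1/\omega(r))>K\alpha(r)$. Take $\rho=r$ and $\nu=(2\Gamma_1)^{1/(n-1)}\omega(r)$, so that $H=2\Gamma_1\alpha(r)$. Concavity gives $\Gamma_1^2\mu(1/\nu)\ge2H$. By Lemma 3, $E(0,\Gamma_1^2\mu)\ge\alpha(r)$.

Consequently, if $E(\varepsilon,\Gamma_1^2\mu)$ is finite, the solution of $\alpha(r)=2\theta^{-N}E(\varepsilon,\Gamma_1^2\mu)$ covers $(\varepsilon,\mu)$. Apply Proposition 1. ∎

**Remark 2 (Linear and Hölder gains).** For $a,a'>0$, a global bound $E(\varepsilon,L)\le C(\varepsilon^a+L^{a'})$ is attainable exactly when
$$\frac1a+\frac{n-1}{a'}=n .$$
For necessity, put $\varepsilon=t^{1/a}$ and $L=t^{1/a'}$ in (10), and let $t$ tend to zero and to infinity. For sufficiency, use $g(r)=r^{a/a'}$ in Proposition 1.

The linear ESO has $a=a'=1$. A Hölder-continuous power law has $a<1<a'$. It is more accurate for slowly varying disturbances without noise, and less accurate for small noise with a constant disturbance. A ranking of these shapes by simulation therefore depends on the noise and disturbance levels chosen.

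### B. The growth condition is needed

**Theorem 5.** Let $n=2$, $q=1$ and $N\ge2$.

1. There is a causal estimator with $E(\varepsilon,0)\le12\max\{1,\varepsilon^N\}$ for all $\varepsilon>0$, and $E(1,L)\le17\sqrt L$ for $1\le L\le2^N$.
2. Consider any observer
$$\dot z_1=z_2+u+h_1(y-z_1),\qquad \dot z_2=h_2(y-z_1),\qquad \hat d=z_2,$$
where $h_1,h_2$ are continuous and strictly increasing, with $h_i(0)=0$. If $\Gamma\ge1$ and $E(1,L)\le\Gamma\sqrt L$ for $1\le L\le2^N$, then
$$N-1\le70\,\Gamma^2\log_2(49\Gamma^2).$$

The proof is in the Appendix. For $n=2$, it follows that no choice of monotone memoryless gains can replace the factor $\sqrt N$ in (16) by $o(\sqrt{N/\log N})$.

## VIII. Conclusion

For integrator chains, ESOs with memoryless gains and the associated ADRC laws recover the steady-state performance of every design that has a positive, finite, doubling noise gain and tolerates some positive disturbance rate. The loss is a constant factor, and the required gain shape is given by (14). Different shapes represent different trade-offs between noise and disturbance. The estimation result extends to a rigid body with pose measurements in a bounded flight envelope, with an additive term proportional to the noise.

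The results concern worst-case asymptotic errors under amplitude-bounded noise. They do not compare transients or errors under random noise. The constants $\vartheta$ and $\Lambda$ are shown to exist but are not optimized. Closed-loop completeness for the underactuated rotorcraft is not proved here.

## Appendix: Proof of Theorem 5

*Part 1.* We use an intersection rule of Lepski's type [14]. For integers $j\ge0$, define $r_j\ge1$ by $r_j^{(N+1)/2}=2^j$, and put $T_j=r_j^{(1-N)/2}\le1$. At a time $t\ge1$, let $I_j$ be the closed interval of radius $3\cdot2^j$ centered at
$$\frac1{T_j}\Big(y(t)-y(t-T_j)-\int_{t-T_j}^tu\Big).$$
Output the midpoint of $\bigcap_{k\ge j}I_k$ for the least $j$ that makes this intersection nonempty. Output zero if there is no such $j$, or if $t<1$.

Suppose $\varepsilon\le r_j$ and $L\le r_j^N$. For $k\ge j$, the center of $I_k$ differs from $d(t)$ by at most $2\varepsilon/T_k+LT_k/2\le3\cdot2^k$. Thus $d(t)$ and the output both lie in $I_j$, and the error is at most $6\cdot2^j$. Hence
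$$E(r,r^N)\le12\,r^{(N+1)/2}\qquad(r\ge1).$$
The choices $r=\max\{1,\varepsilon\}$ and $r=L^{1/N}\le2$ give the two bounds.

*Part 2.* The errors satisfy
$$\dot e_1=e_2-h_1(e_1+\eta),\qquad \dot e_2=\dot d-h_2(e_1+\eta).$$
We have $\sup h_2\ge2^N$, since otherwise $\dot d=2^N$ produces an unbounded error. Put $r_L=h_2^{-1}(L)$ for $0\le L<2^N$.

For $\eta=0$ and $\dot d=L$, the proper function
$$V=\int_{r_L}^{e_1}(h_2(\xi)-L)\,d\xi+\tfrac12\big(e_2-h_1(r_L)\big)^2$$
satisfies $\dot V=-(h_2(e_1)-L)(h_1(e_1)-h_1(r_L))\le0$. By the invariance principle, every solution converges to $P_L=(r_L,h_1(r_L))$. In particular,
$$h_1(r_L)\le\Gamma\sqrt L\qquad(1\le L<2^N). \tag{20}$$

We use the following observation twice. Let $1\le L_1\le2^N$, $L\le L_1$ and $L<2^N$. Suppose that, from every state near $P_L$, a maneuver of class $(1,L_1)$ drives $|e_2|$ to $2\Gamma\sqrt{L_1}$. We could then return near $P_L$ and repeat the maneuver indefinitely, contradicting the assumed error bound. So no such family of maneuvers exists.

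First let $L_*=2^{N-1}$ and $Q=2\Gamma\sqrt{2L_*}$. Start near $P_0$ with $|e_1|,|e_2|\le1$, and apply $\eta=0$ and $\dot d=2L_*$. While $|e_2|\le Q$, we have $e_1(t)\le1+Qt$. While $e_1\le r_{L_*}$, we have $\dot e_2\ge L_*$. If $r_{L_*}>1+2Q^2/L_*$, then $|e_2|$ would reach $Q$ by time $2Q/L_*$. Therefore
$$r_{L_*}\le1+16\Gamma^2 . \tag{21}$$

Next let $1\le L<L'\le L_*$, with $r_{L'}-r_L\le1/2$. Start near $P_L$, with $|e_1-r_L|\le1/4$ and $|e_2|<2\Gamma\sqrt L$. Apply $\dot d=L$ and $\eta=r_{L'}-e_1$, so that $\dot e_2=L-L'$. Initially $|\eta|\le3/4$.

By (20), $|\dot e_1|\le3\Gamma\sqrt{L'}$ while $|e_2|\le2\Gamma\sqrt L$. So $|\eta|\le1$ for a time $1/(12\Gamma\sqrt{L'})$, unless $|e_2|$ reaches $2\Gamma\sqrt L$ first. The observation above forces
$$\frac{L'-L}{12\Gamma\sqrt{L'}}\le4\Gamma\sqrt L ,$$
and hence $L'/L\le(49\Gamma^2)^2$.

By (21), the interval $[r_1,r_{L_*}]$ can be divided into at most $35\Gamma^2$ pieces of length at most $1/2$. Across this interval, $h_2$ grows from $1$ to $2^{N-1}$. Multiplying the bounds for the pieces and taking logarithms proves the assertion. ∎
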